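# Finite-State Maximal Separable Sublanguages in Decentralized Supervisory Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A specification is separable if it is the synchronous product of its projections to the local alphabets. If it is not, one may add communication or pass to a maximal separable sublanguage. We ask when such a sublanguage can be realized by finite automata. We show that every regular language has a regular maximal separable sublanguage if and only if the alphabets are hierarchical: after redundant alphabets are removed, the sets of supervisors observing any two events are disjoint or nested. The negative part uses the Hales–Jewett theorem. For hierarchical alphabets and trace-closed regular specifications, we compute such a sublanguage, and also a regular maximal prefix-closed separable sublanguage. We further determine the alphabets for which a generator of a maximal separable sublanguage can be computed for all regular specifications.

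***Index terms:*** Discrete-event systems, decentralized supervisory control, separability, maximal sublanguages, traces

## 1 Introduction

In decentralized supervisory control [15], each of several supervisors sees only a part of the events of a plant. A specification is easy to distribute among them if it is *separable* [19], that is, if it is a synchronous product of local languages. A specification that is not separable can be repaired in two ways. We can enlarge the local alphabets, or we can give up some of the specified behavior.

Komenda and Masopust [9] take the first way. They use conditional decomposability [10] to select the events to be communicated. They note that the natural alternative is a maximal separable sublanguage, and they set it aside because Lin et al. [11] showed that it cannot be computed. The reason is that it is undecidable, in general, whether a regular language has any nonempty separable sublanguage.

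This leaves a more basic question. An algorithm may fail because a finite-state solution is hard to find, or because there is none. *For which local alphabets does every regular specification have a regular maximal separable sublanguage?*

In this paper, we answer this question completely. The alphabets with this property are exactly the hierarchical ones, in which the supervisors form nested groups and each event is observed by one group (Theorem 3). The alphabets constructed in [9] are always of this kind. For all other alphabets, we give a regular specification in which every finite-state solution can be strictly improved (Theorem 5).

We then turn to algorithms. For hierarchical alphabets, a solution is computable if the specification is trace-closed, which is weaker than being separable. With two or more supervisors, it is computable for all regular specifications if and only if each alphabet consists of a common part and one private event (Theorem 8). For hierarchical alphabets and trace-closed specifications, we also compute a maximal prefix-closed solution (Theorem 9). Hierarchy is again necessary if at least two events are observed by all supervisors (Theorem 11). If shared events are controllable, the prefix-closed construction gives a maximal product of locally controllable languages (Corollary 12).

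The closest results are those of Lin et al. [11, 12], who use trace theory to show that the existence of a nonempty separable sublanguage is decidable exactly if the independence of events is transitive. Our boundary is incomparable with theirs. For the alphabets $\{a,b\},\{c\}$, their problem is undecidable, yet a regular maximal solution always exists. For $\{a,b\},\{b,c\},\{a,c\}$, their problem is trivial, yet all maximal solutions may be nonregular. The structure of the alphabets has also been used to speed up the verification of separability [13].

Overkamp and van Schuppen [14] relate maximal decentralized solutions to Nash equilibria and improve one supervisor at a time. The same idea underlies Conway's factorizations [2]. We use it too, but it does not give maximality on its own (Example 1).

## 2 Preliminaries

We follow the notation of [9]. Regular languages are given by generators (deterministic finite automata), and $\overline{L}$ is the prefix closure of $L$. Let $A_1,\ldots,A_n$ be finite alphabets with union $A$. For $B\subseteq A$, the projection $P_B$ erases the events outside $B$, and $P_i=P_{A_i}$. The synchronous product of languages $L_i\subseteq A_i^*$ is $\|_i L_i=\bigcap_i P_i^{-1}(L_i)$.

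A language $M$ is *separable* if $M=\|_i P_i(M)$ or, equivalently, if it is a product of some local languages. Words $v_1,\ldots,v_n$ are *witnesses* for $v$ if $P_i(v_i)=P_i(v)$ for all $i$. Thus $M$ is separable if and only if it contains every word that has witnesses in $M$. An alphabet included in another one has no effect on this condition. **We therefore assume throughout that the alphabets are pairwise incomparable.**

Two events are *dependent* if some $A_i$ contains both, and *independent* otherwise. We write $u\sim v$ if $P_i(u)=P_i(v)$ for all $i$. This holds if and only if $v$ arises from $u$ by swapping adjacent independent events [4]. The class $[w]$ of a word $w$ is finite and separable. A language is *trace-closed* if it is a union of classes. Separable languages are trace-closed, so every separable sublanguage of $K$ is included in
$$K^\circ=\{w \mid [w]\subseteq K\}.$$

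A separable sublanguage of $K$ is *maximal* if no separable sublanguage of $K$, regular or not, properly contains it. The union of a chain of separable languages is separable, so a maximal one always exists.

### 2.1 Hierarchical Alphabets

Let $\mathrm{obs}(a)=\{i\mid a\in A_i\}$. The alphabets are *hierarchical* if, for all events $a$ and $b$, the sets $\mathrm{obs}(a)$ and $\mathrm{obs}(b)$ are disjoint or one includes the other. Any two alphabets are hierarchical, and so are the alphabets $(A_i\cup\Sigma)_i$ of conditional decomposability. The same holds for the output of the procedure RCD of [9], where an event is observed by all supervisors, by one class of supervisors, or by one supervisor.

For a nonempty $I\subseteq\{1,\ldots,n\}$, let $B_I=\bigcup_{i\in I}A_i$, $\Sigma_I=\bigcap_{i\in I}A_i$, and $P_I=P_{B_I}$. A language over $B_I$ is *$I$-separable* if it is separable with respect to $(A_i)_{i\in I}$.

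**Lemma 1.** *If the alphabets are hierarchical and $|I|\ge2$, then $I$ has a partition into nonempty sets $I_1,I_2$ with $B_{I_1}\cap B_{I_2}=\Sigma_I$.*

*Proof.* Consider the singletons of $I$ and those sets $\mathrm{obs}(a)\cap I$ that differ from $I$. Let $I_1$ be maximal among them. Each of these sets is included in $I_1$ or in $I_2=I\setminus I_1$. ∎

For hierarchical alphabets, we split $\{1,\ldots,n\}$ repeatedly and fix the resulting binary tree, whose leaves are the singletons. Descending from the root shows that every set $\mathrm{obs}(a)$ is a node. For a node $I$ and $j\notin I$, we have $A_j\cap B_I\subseteq\Sigma_I$. Hence the relation $\sim$ on $B_I^*$ is determined by the alphabets $(A_i)_{i\in I}$.

When working at a node $I$, we write $\Sigma=\Sigma_I$. For $\sigma\in\Sigma^*$, the *slice* of a language $M$ at $\sigma$ is $M_\sigma=\{w\in M\mid P_\Sigma(w)=\sigma\}$.

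**Lemma 2.** *Let $I$ be a node with children $I_1,I_2$, and let $X\subseteq B_{I_1}^*$ and $Y\subseteq B_{I_2}^*$.*

1. *For $J\in\{I,I_1,I_2\}$, a language is $J$-separable if and only if all its slices are.*
2. *$(X\|Y)_\sigma=X_\sigma\|Y_\sigma$. If $X_\sigma$ and $Y_\sigma$ are nonempty, they are the two projections of this slice.*
3. *If $X$ is $I_1$-separable and $Y$ is $I_2$-separable, then $X\|Y$ is $I$-separable. Every $I$-separable language $M$ is of this form with $X=P_{I_1}(M)$ and $Y=P_{I_2}(M)$.*

*Proof.* A word and its witnesses have the same projection to $\Sigma$, which gives (1). Words over $B_{I_1}$ and $B_{I_2}$ with the same projection to $\Sigma$ can be interleaved, which gives (2). By associativity, the $I$-separable languages are exactly the products in (3). By (2), the projections of such a product arise from its factors by deleting slices, so they are separable by (1). ∎

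For $K\subseteq B_I^*$ and $Y\subseteq B_{I_2}^*$, we define the *residual*
$$K/Y=\{x\in B_{I_1}^*\mid P_\Sigma(x)\in P_\Sigma(Y)\text{ and }\{x\}\|Y\subseteq K\}.$$
The residual $K/X\subseteq B_{I_2}^*$ is symmetric. The second condition says that $x\notin P_{I_1}((B_{I_1}^*\|Y)\setminus K)$, so residuals of regular languages are effectively regular. If $K$ is trace-closed, so is $K/Y$, because for $x\sim x'$ all words of $\{x\}\|\{y\}$ and $\{x'\}\|\{y\}$ are equivalent.

## 3 Main Result and Its Idea

**Theorem 3.** *The following are equivalent for pairwise incomparable alphabets $(A_i)_{i=1}^n$.*

1. *The alphabets are hierarchical.*
2. *Every regular language over $A$ has a regular maximal separable sublanguage.*
3. *For every regular language $K$ over $A$, every regular separable sublanguage of $K$ is included in a regular maximal separable sublanguage of $K$.*

*Proof.* Theorem 7 below shows that (1) implies (3). The empty language is separable, so (3) implies (2). Theorem 5 below shows that (2) implies (1). ∎

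A natural attempt is to enlarge the local languages one after another. The following example shows why this is not enough.

**Example 1.** Let $A_1=\{a,s\}$, $A_2=\{b,s\}$, and $K=\{\varepsilon,s\}$. Take $X=\{\varepsilon\}\cup A_1^*sA_1^*$ and $Y=\{\varepsilon\}$. Adding any word to just one of them takes the product outside $K$. However, $X\|Y=\{\varepsilon\}$ is not maximal, since $K$ itself is separable. ∎

The difficulty is that filling an empty slice requires a joint change. For hierarchical alphabets, slices do not interact. We can therefore first put one class into every slice that admits one, and only then enlarge the two factors.

For other alphabets, we exploit the gaps that finite memory leaves. We design specifications in which every regular solution avoids certain patterns. A word built from these patterns is so different from the solution that the two cannot be mixed, and hence the word can be added.

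## 4 Separability without Hierarchy

We first isolate three obstructions. The argument is a variant of the description of graphs without an induced path or cycle on four vertices [20].

**Lemma 4.** *If the alphabets are not hierarchical, then there is $B\subseteq A$ such that the maximal sets among the $A_i\cap B$ form one of the following families:*

- *the path $\{a,b\},\{b,c\},\{c,d\}$;*
- *the square $\{a,b\},\{b,c\},\{c,d\},\{d,a\}$;*
- *the simplex $(B\setminus\{e\})_{e\in B}$, where $|B|\ge3$.*

*Proof.* If some set of pairwise dependent events is included in no alphabet, then a minimal such set gives a simplex. Assume that there is no such set.

Since the alphabets are not hierarchical, we may renumber them and find events $b,c$ with $b\in A_1\setminus A_3$, $c\in A_3\setminus A_1$, and $b,c\in A_2$. By incomparability, no alphabet includes $A_1\cup\{c\}$. Hence some $a\in A_1$ is independent of $c$. Similarly, some $d\in A_3$ is independent of $b$. The pairs $ab$, $bc$, $cd$ are dependent and the pairs $ac$, $bd$ are independent, which forces the four events to be distinct. They give the square if $a$ and $d$ are dependent, and the path otherwise. ∎

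A language over $B$ is separable with respect to $(A_i)_i$ if and only if it is separable with respect to the maximal sets among the $A_i\cap B$. It thus suffices to prove the next theorem for the three families, which we do in Appendix A.

**Theorem 5.** *If the alphabets are not hierarchical, then there is a regular language $K$ with the following property. For every regular separable $M\subseteq K$, there is $w\notin M$ such that $M\cup[w]$ is a separable sublanguage of $K$.*

## 5 Computation of Maximal Separable Sublanguages

### 5.1 General Specifications

Let the alphabets be hierarchical. The language $K^\circ$ need not be regular. Nevertheless, we can select one class from each of its nonempty slices in a regular way.

**Lemma 6.** *Let $I$ be a node and $K\subseteq B_I^*$ a regular language. There is a regular $W\subseteq K^\circ$ such that $W_\sigma$ is a single class for every $\sigma\in P_\Sigma(K^\circ)$.*

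*Proof.* Take a complete generator for $K$. For $u\in(B_I\setminus\Sigma)^*$, let $\tau(u)$ be the set of pairs of states $(p,q)$ such that some word of $[u]$ leads from $p$ to $q$. Let $T$ be the finite set of all these relations. For each $t\in T$, choose a representative $u_t$ with $\tau(u_t)=t$.

Write $w=u_0s_1u_1\cdots s_mu_m$ with $s_j\in\Sigma$ and $u_j\in(B_I\setminus\Sigma)^*$. The events of $\Sigma$ depend on all events of $B_I$, so $[w]=[u_0]s_1[u_1]\cdots s_m[u_m]$.

Regard each $t\in T$ as a letter with transition relation $t$. Call a sequence $t_0s_1t_1\cdots s_mt_m$ *good* if all its runs from the initial state end in marked states. Good sequences form a regular language, and $w\in K^\circ$ if and only if $\tau(u_0)s_1\cdots s_m\tau(u_m)$ is good.

Order $T$, and keep for each $s_1\cdots s_m$ only the lexicographically least good sequence. The result is regular, because an automaton recognizes the discarded sequences by guessing a smaller good one. Substituting the finite language $[u_t]$ for each letter $t$ gives $W$. ∎

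**Theorem 7.** *Let the alphabets be hierarchical, let $K$ be regular, and let $M^0\subseteq K$ be regular and separable. Then $M^0$ is included in a regular maximal separable sublanguage of $K$.*

*Proof.* We prove the statement for $I$-separability and $K\subseteq B_I^*$ by induction on the node $I$. At a leaf, we take $K$. Let $I$ have children $I_1,I_2$, let $D=P_\Sigma(K^\circ)$, and let $W$ be as in Lemma 6. Define
$$M^1=M^0\cup\{w\in W\mid P_\Sigma(w)\notin P_\Sigma(M^0)\}.$$
Then $M^1\subseteq K$ is regular and $P_\Sigma(M^1)=D$. By Lemma 2, $M^1$ is $I$-separable and equals the product of its projections $X^1$ and $Y^1$.

We have $X^1\subseteq K/Y^1$. By induction, there is a regular maximal $I_1$-separable sublanguage $X$ of $K/Y^1$ that includes $X^1$. Then $Y^1\subseteq K/X$, so there is a regular maximal $I_2$-separable sublanguage $Y$ of $K/X$ that includes $Y^1$. The language $M=X\|Y$ is regular and $I$-separable, and $M^0\subseteq M\subseteq K$. Since $P_\Sigma(X)=P_\Sigma(Y)=D$, its projections are $X$ and $Y$.

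Let $M'$ be $I$-separable with $M\subseteq M'\subseteq K$, and let $X'\supseteq X$ and $Y'\supseteq Y$ be its projections. From $M'\subseteq K^\circ$ we get $P_\Sigma(M')=D$. Together with $X'\|Y^1\subseteq K$, this gives $X'\subseteq K/Y^1$, and hence $X'=X$. Then $Y'\subseteq K/X$, and hence $Y'=Y$. Thus $M'=M$. ∎

**Example 2.** Let $A_1=\{a,s\}$, $A_2=\{b,s\}$, and $K=(\{\varepsilon,a,b,ab\}s)^*$. No supervisor sees the order of $a$ and $b$, so $K^\circ=(\{\varepsilon,a,b\}s)^*$. We may take $M^0=\emptyset$ and $W=s^*$. Then $X=(\{\varepsilon,a\}s)^*$ and $Y=s^*$, which gives the maximal solution $(\{\varepsilon,a\}s)^*$. Exchanging the two supervisors gives $(\{\varepsilon,b\}s)^*$. ∎

### 5.2 Conditions for Computability

The only noneffective step above is the choice of the representatives $u_t$.

**Theorem 8.** *Fix pairwise incomparable alphabets $(A_i)_{i=1}^n$. Consider the task of computing, from a generator of $K$, a generator of a maximal separable sublanguage of $K$.*

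1. *If the alphabets are hierarchical, the task is solvable for trace-closed $K$.*
2. *It is solvable for all regular $K$ if and only if $n=1$ or $A_i=\Sigma\cup\{a_i\}$ for a set $\Sigma$ and distinct events $a_1,\ldots,a_n\notin\Sigma$.*

*Proof.* (1) Residuals of trace-closed languages are trace-closed, so Lemma 6 is applied only to such languages. In the minimal complete generator of a trace-closed language, equivalent words induce the same transformation of states. Thus $\tau(u)$ is the transformation induced by $u$, and a search of the transition monoid finds the representatives.

(2) The case $n=1$ is trivial. If $A_i=\Sigma\cup\{a_i\}$, then at each inner node the events of $B_I\setminus\Sigma$ are pairwise independent. Hence $(p,q)\in\tau(u)$ if and only if the Parikh vector of $u$ is that of a path from $p$ to $q$. By Lemma 14, we can decide for each relation $t$ whether some $u$ has $\tau(u)=t$, and find one.

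Conversely, let the task be solvable and $n\ge2$. The alphabets are hierarchical by Theorem 5. At the root, the sets $B_{I_1}\setminus\Sigma$ and $B_{I_2}\setminus\Sigma$ are nonempty, and events from different sets are independent. If all events outside $\Sigma$ are pairwise independent, the alphabets have the required form. Otherwise, one of the sets contains distinct dependent events $a,b$, and the other contains an event $c$.

We now argue as in [11]. For a regular $N\subseteq\{a,b,c\}^*$, let $K=\{a,b,c\}^*\setminus N$. A maximal separable sublanguage of $K$ is empty if and only if $K^\circ=\emptyset$, that is, if and only if $N$ meets every class over $\{a,b,c\}$. This is undecidable by Lemma 15. ∎

### 5.3 Prefix-Closed Sublanguages

For safety, we need a language that is maximal among the prefix-closed separable sublanguages. The slices now interact, since a choice in one slice restricts the later ones. Enlarging the slices one by one would nest unboundedly many residuals. Instead, we order all solutions lexicographically and describe the greatest one by a fixed formula.

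**Theorem 9.** *Let the alphabets be hierarchical, and let $K$ be regular and trace-closed. Then a generator of a maximal prefix-closed separable sublanguage of $K$ can be computed.*

We use well-orders $<_I$ on the sets $\Sigma_I^*$ with two properties.

- **(O1)** A word is greater than its proper prefixes.
- **(O2)** If $J$ is a child of $I$ and $P_{\Sigma_I}(\sigma)<_I P_{\Sigma_I}(\sigma')$, then $\sigma<_J\sigma'$.

Consider first-order formulas whose variables range over words up to $\sim$. They may use membership in regular trace-closed languages, the projections $P_I$ and $P_{\Sigma_I}$, and the prefix relation and $<_I$ on each $\Sigma_I^*$. A formula $\varphi(w,\bar p)$ defines one language for each value of the parameters $\bar p$. We call this family *definable*. By Lemma 16, the orders can be chosen so that all members of definable families are regular.

We define an order $\prec$ on $I$-separable languages by induction on $I$. For $M\ne M'$, let $\sigma$ be the $<_I$-least word with $M_\sigma\ne M'_\sigma$. At a leaf, put $M\prec M'$ if $M_\sigma=\emptyset$. At an inner node, put $M\prec M'$ if the pair $(P_{I_1}(M_\sigma),P_{I_2}(M_\sigma))$ is lexicographically smaller than the corresponding pair for $M'$.

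By induction, $\prec$ is a linear order that extends strict inclusion, and it can be expressed by a formula for members of definable families. By (O2), two languages at a child of $I$ are ordered in the same way as their first differing $\Sigma_I$-slices.

An *$I$-solution* of $K$ is a prefix-closed $I$-separable sublanguage of $K$, possibly empty.

**Lemma 10.** *Let $I$ be a node. Every member $K$ of a definable family of languages over $B_I$ has a $\prec$-greatest $I$-solution $\mathrm{opt}_I(K)$. These solutions form a definable family, and its formula is computable.*

*Proof.* At a leaf, $\mathrm{opt}_I(K)$ consists of the words all of whose prefixes are in $K$. Let $I$ have children $I_1,I_2$. For $z\in B_{I_2}^*$, let ${\downarrow}z=\|_{i\in I_2}\overline{\{P_i(z)\}}$. This is the least prefix-closed $I_2$-separable language containing $z$, and $P_\Sigma({\downarrow}z)$ is the set of prefixes of $P_\Sigma(z)$. By induction, the families
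$$X(z)=\mathrm{opt}_{I_1}(K/{\downarrow}z),\qquad Y(z)=\mathrm{opt}_{I_2}(K/X(z)),\qquad C(z)=X(z)\,\|\,Y(z)$$
exist and are definable.

For a language $M$, let $M_{\le\sigma}$ be the union of its slices at the prefixes of $\sigma$. If $P_\Sigma(z)$ is a prefix of $\sigma$, then $C(z)$ is an $I$-solution of $K_{\le\sigma}$. We call it a *candidate* for $\sigma$.

*Step 1: every $I$-solution $M$ of $K_{\le\sigma}$ satisfies $M\preceq C(z)$ for some candidate.* For $M=\emptyset$, take $z=\varepsilon$. Otherwise, let $X,Y$ be the projections of $M$, let $\rho$ be the longest word of $P_\Sigma(M)$, and choose $z\in Y_\rho$. Since ${\downarrow}z\subseteq Y$, the language $X$ is an $I_1$-solution of $K/{\downarrow}z$. Hence $X\preceq X(z)$.

We find an $I_2$-solution $Y'$ of $K/X(z)$ with $M\preceq X(z)\|Y'$. If $X=X(z)$, take $Y'=Y$. Otherwise, let $\eta$ be the shortest prefix of $\rho$ with $X_\eta\neq X(z)_\eta$. Then $\emptyset\ne X_\eta\prec X(z)_\eta$. Let $Y'$ consist of $({\downarrow}z)_\eta$ and the slices of $Y$ at the proper prefixes of $\eta$.

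The language $Y'$ is $I_2$-separable by Lemma 2, and prefix-closed because ${\downarrow}z\subseteq Y$. It is included in $K/X(z)$, because $X(z)$ agrees with $X$ before $\eta$, $X(z)_\eta$ is nonempty, and $X(z)\|{\downarrow}z\subseteq K$. The product $X(z)\|Y'$ agrees with $M$ before $\eta$, and its slice at $\eta$ has first projection $X(z)_\eta$. Thus $M\prec X(z)\|Y'$.

In both cases, $Y'\preceq Y(z)$. The slices of $X(z)$ are nonempty wherever those of $Y'$ or $Y(z)$ are. By Lemma 2(2), it follows that $X(z)\|Y'\preceq C(z)$.

*Step 2: each $\sigma$ has finitely many candidates.* Let $x=x_0s_1\cdots s_mx_m$ and $y=y_0s_1\cdots s_my_m$ be factorized at the events of $\Sigma$. Since $K$ is trace-closed, $\{x\}\|\{y\}\subseteq K$ if and only if $x_0y_0s_1\cdots s_mx_my_m\in K$. This depends on $y$ only through the transformations that $y_0,\ldots,y_m$ induce in a generator of $K$. Since $s_1\cdots s_m$ is a prefix of $\sigma$, only finitely many languages $K/{\downarrow}z$ arise, and each of them determines $C(z)$.

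By Steps 1 and 2, there is a greatest candidate $G^\sigma$, and it is the greatest $I$-solution of $K_{\le\sigma}$.

*Step 3: the languages $G^\sigma$ fit together.* Let $\eta$ be a prefix of $\sigma$. Then $(G^\sigma)_{\le\eta}\preceq G^\eta$. If this were strict, (O1) would give $G^\sigma\prec G^\eta$, although $G^\eta$ is an $I$-solution of $K_{\le\sigma}$. Hence equality holds, and $G=\bigcup_\sigma G^\sigma$ satisfies $G_{\le\sigma}=G^\sigma$. By Lemma 2, $G$ is an $I$-solution of $K$.

Let $M$ be another $I$-solution, and let $\sigma$ be least with $M_\sigma\ne G_\sigma$. By (O1), $M_{\le\sigma}$ and $G^\sigma$ differ only at $\sigma$. Since $M_{\le\sigma}\prec G^\sigma$, we get $M\prec G$. Thus $G=\mathrm{opt}_I(K)$.

Finally, $w\in G$ if and only if $w$ belongs to a candidate $C(z)$ for $P_\Sigma(w)$ such that $C(z')\preceq C(z)$ for all candidates $C(z')$ for $P_\Sigma(w)$. This is the required formula. ∎

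*Proof of Theorem 9.* Apply Lemma 10 at the root. The greatest solution is maximal, since $\prec$ extends strict inclusion. Lemma 16 turns its formula into a generator. ∎

The following converse is proved in Appendix A.

**Theorem 11.** *Assume that the alphabets are not hierarchical and that at least two events belong to all of them. Then some prefix-closed, trace-closed regular language has no regular maximal prefix-closed separable sublanguage.*

We now return to control. Let $L$ be a prefix-closed regular plant language and $A_{uc}$ the set of uncontrollable events. Supervisor $i$ observes $A_i$ and controls $A_i\setminus A_{uc}$. As in [9], we consider products $R=\|_iR_i$ of locally controllable languages. We take $R_i\subseteq P_i(L)$ to be prefix-closed with $R_iA_{uc}\cap P_i(L)\subseteq R_i$, and call such a product *admissible*. We do not require that $R_i\subseteq P_i(K)$.

An admissible language is controllable and coobservable [9]. Indeed, if $w\in R$ and $wa\in L\setminus R$, then $P_i(w)a\in P_i(L)\setminus R_i$ for some $i$ with $a\in A_i$. Hence $a$ is controllable and supervisor $i$ can disable it.

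**Corollary 12.** *Let the alphabets be hierarchical, let all shared events be controllable, and let $K\subseteq L$ be regular and trace-closed. Then a generator of a maximal admissible sublanguage of $K$ can be computed.*

*Proof.* Let $\tilde L=\|_iP_i(L)$ and $K'=\{w\in K\mid wA_{uc}^*\cap\tilde L\subseteq K\}$. The language $K'$ is regular and trace-closed. By local controllability, it includes every admissible sublanguage of $K$. Apply Theorem 9 to $K'$ to obtain $M$. It remains to show that $M$ is admissible.

Let $R_i=P_i(M)A_{uc}^*\cap P_i(L)$. Then $R=\|_iR_i$ is admissible and includes $M$. For $v\in R$, write $P_i(v)=x_iu_i$ with $x_i\in P_i(M)$ and $u_i\in A_{uc}^*$. The events of $u_i$ are private, so $v\sim wu_1\cdots u_n$ for a word $w$ with $P_i(w)=x_i$ for all $i$. Then $w\in M\subseteq K'$ and $v\in\tilde L$, which gives $v\in K$. Thus $R\subseteq K$, hence $R\subseteq K'$, and $R=M$ by maximality. ∎

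### 5.4 Complexity

Whether the alphabets are hierarchical can be tested in polynomial time. The constructions are much more expensive. Each residual involves a projection and a complementation, and the number of nested residuals or quantifiers grows with $n$. The resulting bounds on the size of the generators are towers of exponentials whose height depends on $n$. We do not claim that they are optimal.

## 6 Conclusion

Finite-state maximal separable sublanguages exist for all regular specifications exactly when the alphabets are hierarchical. For such alphabets, they are computable if the specification is trace-closed, with or without the requirement of prefix-closedness. When alphabets are extended hierarchically, as in [9], one may therefore stop adding communication once the specification is trace-closed and still obtain a maximal separable solution for the alphabets at hand.

We leave open whether the existence part of Theorem 9 holds without trace-closedness, and whether Theorem 11 holds without common events.

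## A Proofs of Theorems 5 and 11

Let $M$ be separable. To show that $M\cup[w]$ is separable, it suffices to show that witnesses for a word taken from $M\cup[w]$ lie all in $M$ or all in $[w]$.

### A.1 Theorem 5 for the Path and the Square

Let $S$ be the set of words equivalent to a word of $a^+c^+b^+d^+$. It is regular, since it equals $a^+b^+\,\|\,c^+b^+\,\|\,c^+d^+$, with the further factor $a^+d^+$ for the square. Define
$$K=S\setminus\big((ac)^*(a^+\cup c^+)b^+d^+\ \cup\ a^+c^+(bd)^*(b^+\cup d^+)\big).$$
The pairs $a,c$ and $b,d$ are independent. Hence the class of $a^ic^{i'}b^jd^{j'}$ contains a removed word if and only if $i\ne i'$ or $j\ne j'$. It follows that
$$K^\circ=\bigcup_{i,j\ge1}[a^ic^ib^jd^j].$$

Let $M\subseteq K$ be regular and separable. The projections of $M\cap a^*c^*b^*d^*$ to $\{a,c\}$ and $\{b,d\}$ are regular subsets of $\{a^ic^i\mid i\ge1\}$ and $\{b^jd^j\mid j\ge1\}$, so they are finite. Since $M$ is trace-closed, it is finite.

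Let $w=a^mc^mb^md^m$, where $m\ge1$ exceeds the length of all words of $M$. If one witness is in $[w]$, then the witness for an intersecting alphabet contains some event $m$ times, so it is also in $[w]$. The path and the square are connected, hence $M\cup[w]$ is separable. ∎

### A.2 Theorem 5 for the Simplex

Let the events be $e_1,\ldots,e_k$ with $k\ge3$, where supervisor $i$ observes all events but $e_i$. Any two events are dependent, so all classes are singletons. These are the alphabets behind the PSPACE-hardness proof of [9], where each witness carries a marker hidden from one supervisor. We repeat such markers along a word and also hide them from pairs of supervisors.

*Concatenation.* Suppose that $L_1,L_2$ are separable and that every word of $L_1$ contains each event exactly $r$ times. Then $L_1L_2$ is separable. Indeed, let $v$ have witnesses in $L_1L_2$. Any two events are observed together, so in $v$ the $r$th occurrence of each event precedes the $(r+1)$st occurrence of every event. Thus $v=uu'$, where $u$ contains each event $r$ times. The words $u$ and $u'$ have witnesses in $L_1$ and $L_2$, respectively.

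*Markers.* Let $C$ be $\{i,i+1\}$, $\{i\}$, or empty. We define words $p_C,q_C$ in which all events occur the same number of times, this number being equal for both words, such that

- **(a)** $P_j(p_C)=P_j(q_C)$ if and only if $j\in C$, and
- **(b)** $\{p_C,q_C\}$ is separable.

Property (a) is immediate in each case, so we check (b).

For $C=\{i,i+1\}$, let $p_C=e_1\cdots e_k$, and obtain $q_C$ by swapping $e_i$ and $e_{i+1}$. The witnesses fix the order of all other pairs of events, which gives (b).

For $C=\{i\}$, let $h=P_i(e_1\cdots e_k)$, $p_C=e_ihhe_i$, and $q_C=he_ie_ih$. Let $v$ have witnesses among these two words. If all supervisors other than $i$ have the same witness, then $v$ equals it. Otherwise, some $j\ne i$ has witness $p_C$ and some $l\ne i$ has witness $q_C$. The projections of $v$ to $\{e_i,e_l\}$ and $\{e_i,e_j\}$ are then $e_ie_le_le_i$ and $e_je_ie_ie_j$. Hence its projection to $\{e_j,e_l\}$ is $e_je_le_le_j$, which contradicts $P_i(v)=hh$.

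For $C=\emptyset$, let $p_C=p_{\{1\}}p_{\{2\}}$ and $q_C=q_{\{1\}}q_{\{2\}}$. The language $\{p_{\{1\}},q_{\{1\}}\}\{p_{\{2\}},q_{\{2\}}\}$ is separable, and supervisor 3 distinguishes its four words. This gives (b).

*Frames.* Consider the two partitions
$$\pi_1=\{\{1,2\},\{3,4\},\ldots\},\qquad \pi_2=\{\{1\},\{2,3\},\{4,5\},\ldots\}$$
of $\{1,\ldots,k\}$, where the last block may be a singleton. They have no common block, and each pair $\{i,i+1\}$ is a block of one of them. Let $H$ denote the empty set, used as a header, and fix an order on $\mathcal C=\{H\}\cup\pi_1\cup\pi_2$.

A *frame* is a concatenation, in this order, of one word from $\{p_C,q_C\}$ for each $C\in\mathcal C$. We denote it by listing in angle brackets those $C$ for which $q_C$ is chosen. By (a), supervisor $j$ sees exactly the choices for the sets $C$ with $j\notin C$.

Let $F$ be the set of frames. By (b) and the concatenation property, each $F^m$ is separable. Any two alphabets intersect, so witnesses from $F^*$ have the same number of frames. Hence $F^*$ is separable. Define
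$$\Gamma_1=\{\langle C\rangle\mid C\in\pi_1\},\qquad \Gamma_2=\{\langle H,C\rangle\mid C\in\pi_2\},\qquad K=\Gamma_1^*\Gamma_2^*.$$

*Avoided patterns.* Let $M\subseteq K$ be regular and separable. Color each sequence of frames by the transformation it induces in a complete generator of $M$. By Lemma 13, there is a sequence $\lambda$ over $\Gamma_1\cup\{*\}$, containing $*$, such that all $\lambda[\gamma]$ with $\gamma\in\Gamma_1$ have the same color. Let $f$ be one of them.

Suppose that $fu\in M$. Then $\lambda[\langle C\rangle]u\in M$ for all $C\in\pi_1$. These words provide witnesses for $\lambda[\langle\,\rangle]u$, where supervisor $j$ uses the block containing $j$. This word is not in $K$, a contradiction. Thus no word of $M$ begins with $f$. The same argument with $\Gamma_2$ and the frame $\langle H\rangle$ gives $g\in\Gamma_2^+$ such that no word of $M$ ends with $g$.

*The new word.* Let $w=fg\in K\setminus M$, and let $v$ have witnesses $v_1,\ldots,v_k\in M\cup\{w\}$. All these words, including $v$, are sequences of equally many frames.

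Assume that $v_i=w$ and that $\{i,j\}$ is a two-element block of $\pi_1$. In every frame, $v_i$ and $v_j$ agree with $v$, and hence with each other, on all sets of $\mathcal C$ that contain neither $i$ nor $j$. These sets include $H$ and all other blocks of $\pi_1$. Agreement on $H$ shows that the frames of $v_j$ at the positions of $f$ belong to $\Gamma_1$. A frame of $\Gamma_1$ lists exactly one block of $\pi_1$, so it is determined by the choices for all blocks but one. Therefore $v_j$ begins with $f$, which forces $v_j=w$.

In the same way, if $v_i=w$ and $\{i,j\}\in\pi_2$, then $v_j$ ends with $g$, and $v_j=w$. The pairs $\{i,i+1\}$ connect all supervisors. Thus either all witnesses equal $w$ or none does, and $M\cup\{w\}$ is separable. ∎

### A.3 Theorem 11

Let $\#$ and $\diamond$ belong to all alphabets, and let $B$ be as in Lemma 4. Each event of $B$ is missing from some alphabet, so $\#,\diamond\notin B$. We work over $B\cup\{\#,\diamond\}$, where the maximal alphabets are those of Lemma 4 extended by these two events.

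We first construct a trace-closed regular $K$ that has no regular maximal separable sublanguage and whose words contain $\diamond$ exactly once. For the simplex, we put $\diamond$ in front of the language of Section A.2. For the path and the square, let
$$K=\#^*\{ac,ca\}\#^*\diamond\#^*\{bd,db\}\#^*.$$

Let $M\subseteq K$ be regular and separable, and let $f_i=\#^iac\#^{m-i}$ for $0\le i\le m$. If $m$ is large, there are $i<j$ such that $f_i$ and $f_j$ induce the same transformation in a complete generator of $M$. If $f_i\diamond u\in M$, then also $f_j\diamond u\in M$. No alphabet contains both $a$ and $c$, so these words provide witnesses for $\#^ia\#^{j-i}c\#^{m-j}\diamond u$, which is not in $K$. Hence, for $f=f_i$, no word of $M$ begins with $f\diamond$. Similarly, there is $g\in\#^*bd\#^*$ such that no word of $M$ ends with $\diamond g$.

Let $w=f\diamond g$. Neighboring alphabets share $\#$, $\diamond$, and one of $a,b,c,d$. The projection of a word of $K$ to these three events determines, up to $\sim$, its part before or its part after $\diamond$. Since $M$ is trace-closed, none of its words has the same projection as $w$. Thus a witness in $[w]$ forces the neighboring witnesses into $[w]$, and $M\cup[w]$ is separable.

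In all three cases, let $N$ be the set of words over $B\cup\{\#,\diamond\}$ with at most one $\diamond$, and let $\hat K=N\cup K\diamond$. This language is regular, prefix-closed, and trace-closed. Let $R\subseteq\hat K$ be regular, prefix-closed, and separable. A word and its witnesses contain $\diamond$ equally often, so $R\setminus N=M\diamond$ for a regular separable $M\subseteq K$. Choose a separable $M'$ with $M\subsetneq M'\subseteq K$. Then $N\cup M'\diamond$ is a prefix-closed separable sublanguage of $\hat K$ that properly contains $R$. ∎

## B Auxiliary Results

**Lemma 13** (Hales and Jewett [8]). *For every finite set $\Gamma$ and every $r$, there is $m$ with the following property. For every coloring of $\Gamma^m$ with $r$ colors, there is $\lambda\in(\Gamma\cup\{*\})^m$ containing $*$ such that the words $\lambda[\gamma]$, obtained by replacing every $*$ with the same $\gamma\in\Gamma$, all have the same color.*

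**Lemma 14** (Parikh's theorem and [7]). *The Parikh image of a regular language is effectively semilinear. Semilinear sets are effectively closed under Boolean operations, and their emptiness is decidable.*

**Lemma 15** ([16]; see also [4]). *For a regular $N\subseteq\{a,b,c\}^*$, it is undecidable whether $\{(P_{\{a,b\}}(w),P_{\{c\}}(w))\mid w\in N\}=\{a,b\}^*\times c^*$.*

The last lemma uses three standard facts, all of them effective. A language is regular if and only if it is definable in monadic second-order (MSO) logic [1]. Weak MSO formulas over a tree $\{0,1,2\}^*$ translate into finite tree automata [5, 17]. Inverse images of MSO-definable sets under MSO transductions are MSO-definable [3]. See [6, 18] for background.

**Lemma 16.** *For hierarchical alphabets, there are well-orders satisfying (O1) and (O2) for which every member of a definable family is regular and trace-closed. For a formula without parameters, a generator is computable.*

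*Proof.* We encode classes as finite partial labelings of $\{0,1,2\}^*$. The events *of a node* $I$ are those with $\mathrm{obs}(a)=I$. Let $w$ consist of events of $I$ and its descendants, and write $w=w_0s_1w_1\cdots s_mw_m$, where the $s_j$ are the occurrences of events of $I$. The occurrence $s_j$ gets the address $0^j$. An occurrence in $w_j$ that belongs to the subtree of the child $I_c$ gets the address $0^jc\alpha$, where $\alpha$ is its address in the projection of $w_j$ to the events of that subtree. Starting at the root and labeling addresses by events gives the *code* of $w$.

Order addresses lexicographically, with $1<2<0$ and prefixes first. By induction on the tree, dependent occurrences appear in the order of their addresses, and swapping adjacent independent events preserves the code. Hence reading the code in this order gives a word equivalent to $w$, and codes correspond bijectively to classes.

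All ingredients of our formulas are definable on codes in weak MSO logic.

- A finite labeling is a code if and only if every labeled address ends in $0$, its letters $1,2$ spell the path to the node of its label, and all its prefixes ending in $0$ are labeled.
- Membership in a regular trace-closed language is an MSO property of the labels read in lexicographic order.
- The alphabets $B_I$ and $\Sigma_I$ consist of the events of a set of nodes closed under ancestors. Projections to them erase labels and change no address.
- On $\Sigma_I^*$, prefixes correspond to initial segments of the code.

It remains to define the orders. Let $d$ be the depth of the tree of nodes. Addresses contain at most $d$ letters from $\{1,2\}$, so they are well-ordered. Compare two codes at the greatest address where they differ, using a fixed order of labels in which "no label" is least. This is a definable well-order, namely the usual order on finitely supported functions, and it satisfies (O1). We use it at the root. At a child of $I$, we first compare the projections to $\Sigma_I$ by $<_I$ and break ties by the order of codes. This gives (O1) and (O2).

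A formula without parameters thus yields a tree automaton on codes. The automaton may be run on any finite prefix-closed set of addresses containing the labeled ones. We take the addresses $\alpha\gamma$, where $\alpha$ is empty or labeled and $\gamma\in\{1,2\}^*$ has length at most $d$. Each is represented by a position of $w$, or its beginning, together with one of finitely many $\gamma$.

Successors under $1$ and $2$ change only $\gamma$. The $0$-successor, if present, is the next occurrence of an event of the node spelled by $\alpha\gamma$, provided that no event of a proper ancestor of this node intervenes. Therefore the labeled tree is obtained from $w$ by an MSO transduction, and the defined language is effectively regular. It is trace-closed by construction. Finally, a fixed parameter can be eliminated, since its class is a regular trace-closed language. ∎
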